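\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}
\usepackage{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Unbudgeted Opinion-aware Influence Maximization in Polynomial Time on Undirected and Acyclic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Opinion-aware influence maximization (OIM) asks for seed users that maximize the expected number of activated users who like a product minus the expected number who dislike it.
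The objective is neither submodular nor supermodular, and existing methods offer only data-dependent guarantees, even when the number of seeds is unrestricted.
This paper shows that on undirected networks and on acyclic networks, negative opinions cause no hardness of approximation by themselves.
For arbitrary opinions and edge probabilities and no seed budget, a seed set within any additive $\varepsilon$ of the optimum can be found in time $\mathrm{poly}(n,1/\varepsilon)$ from sampled cascades alone.
Specifically, we prove that any activation targets can be met by a lottery over nested seed sets that simultaneously minimizes the activation probability of every user.
This turns OIM into concave maximization.
Some assumption on the network is necessary: on general directed networks, it is NP-hard to distinguish an optimum of $0$ from one of $\Omega(n)$.
On undirected networks, a budget of $k$ seeds can be enforced at an extra loss of at most $\kappa n/k$, where $\kappa$ is the expected number of live-edge components.
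\end{abstract}

\section{Introduction}
\label{sec:intro}

Influence maximization (IM)~\cite{kempe} selects seed users in a social network so that word of mouth reaches as many people as possible.
Reaching a user who dislikes the product, however, can do harm.
A campaign should therefore choose an audience whose enthusiasm outweighs the damage done when the message spills over to others.

Wang and Wang~\cite{wang} formalize this goal as opinion-aware influence maximization (OIM).
Each user has a fixed opinion, the message follows the independent cascade (IC) model, and $k$ seeds should maximize the positive spread minus the negative spread.
They show that the objective is neither submodular nor supermodular and give a sandwich algorithm with a data-dependent ratio.
Tang \emph{et al.}~\cite{tang} study the same objective without a seed budget and also obtain heuristics with instance-dependent bounds.
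These works leave a basic question open: \emph{do negative opinions make seeding hard?}
The NP-hardness proof in~\cite{wang} uses no negative users and rests entirely on the budget.
Without a budget, vanilla IM is trivial, and what remains of OIM is exactly the difficulty created by opinions.

In this work, we show that the answer depends on the cycles of the network.
On undirected networks, on acyclic networks, and on a class containing both, unbudgeted OIM has a fully polynomial additive approximation scheme.
This is unexpected, because two seeds are substitutes when they reach the same positive users and complements when they reach the same negative ones.
The key is to optimize over activation probabilities.
We show that every vector of targets has a \emph{least} achievable vector above it, that this vector is a convex function of the targets, and that a simple rule computes it: seed each user as late as possible.
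Our contributions are as follows:
\begin{itemize}[leftmargin=*]
\item We prove that unbudgeted OIM is inapproximable on general directed networks. (\cref{sec:def})
\item For undirected and acyclic networks, we characterize all achievable activation vectors and maximize any Lipschitz concave function of them to within $\varepsilon$ in polynomial time. This is our main result, \cref{thm:main}. (\cref{sec:alg})
\item We derive a guarantee under a seed budget, handle uncertain opinions, and show that optimal seed sets grow with the opinions. (\cref{sec:app})
\end{itemize}

\section{Related Work}
\label{sec:literature}

We review three lines of work and indicate what we take from them.

\smallskip\noindent\textbf{Influence Maximization:}
Kempe \emph{et al.}~\cite{kempe} proved that the IC spread is submodular and obtained a $(1-1/e-\varepsilon)$-approximation.
Computing the spread exactly is \#P-hard~\cite{chen}, and fast algorithms estimate it with reverse reachable (RR) sets~\cite{borgs,zhang}.
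With a budget, IM is NP-hard to approximate within some constant factor on acyclic networks, where it contains maximum coverage~\cite{kempe}, and on undirected networks~\cite{schoenebeck}.
Hence our scheme cannot extend to arbitrary budgets unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\smallskip\noindent\textbf{Opinion-aware Influence Maximization:}
The closest works are~\cite{wang,tang}.
Both use the modular bounds of Iyer and Bilmes~\cite{iyer}, who showed that general differences of submodular functions are inapproximable.
Exact algorithms are known for deterministic diffusion.
If all edge probabilities are $1$, unbudgeted OIM is Picard's maximum closure problem~\cite{picard}.
Abebe \emph{et al.}~\cite{abebe} similarly solve an unbudgeted model of overexposure by a minimum cut.
We know of no earlier approximation scheme for random cascades on either undirected or acyclic networks.

\smallskip\noindent\textbf{Percolation Inequalities:}
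A connection inequality for undirected percolation conjectured by Kozma and Nitzan~\cite{kozma} was proved in 2026~\cite{leder,openai}; see the expositions~\cite{blanc,gouere}.
For undirected networks, our comparison principle (\cref{thm:compare}) follows directly from~\cite[Theorem~2]{gouere}.
The elimination of users one at a time and the proof of \cref{lm:undirected} are taken from these works, adapted to allow incoming directed edges.
\cref{lm:bhk} and its resampling proof are due to van den Berg \emph{et al.}~\cite{bhk}.
Nested lotteries are familiar from the Lov\'asz extension~\cite{lovasz}, and least majorants from potential theory.
To our knowledge, the acyclic case, the description of achievable vectors, and the algorithm and its applications are new.

\section{Problem Formulation}
\label{sec:def}

A network $G=(V,E,w)$ has $n$ users and edges that may be directed or undirected.
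Each edge $e$ is \emph{live} independently with probability $w(e)$, and a live undirected edge can be used in both directions.
We write $S\leadsto u$ if there is a live path from $S$ to $u$, including the case $u\in S$.
The users reached from $S$ are distributed as the final active set of the IC process~\cite{kempe}.
Replacing an undirected edge by two opposite edges of the same probability does not change this distribution, because a cascade tries at most one of them.

Each user has an opinion $o_u\in[-1,1]$; in~\cite{wang}, $o_u\in\{-1,0,1\}$.
Let $V^+=\{u: o_u>0\}$.
The \emph{activation vector} $a(S)$ and the objective $\sigma(S)$ are
\[
a_u(S)=\Pr[S\leadsto u],\qquad \sigma(S)=\langle o,a(S)\rangle .
\]
Inequalities between vectors are coordinatewise, and $\one$ is the all-ones vector.

\begin{definition}[Unbudgeted OIM]
Given $G$ and $o$, find a seed set attaining $\OPT=\max_{S\subseteq V}\sigma(S)$.
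\end{definition}

\begin{definition}[Stratified network]
A network is \emph{stratified} if every strongly connected component with at least two users contains only undirected edges and has no outgoing edge.
\end{definition}

All undirected networks and all directed acyclic networks are stratified.
So is any acyclic hierarchy of broadcasters that feeds into an undirected friendship network.

A \emph{lottery} is a probability distribution over seed sets, and its activation vector is $\E[a(S)]$.
These vectors form the polytope $\cP=\mathrm{conv}\{a(S):S\subseteq V\}$, and $\OPT=\max_{y\in\cP}\langle o,y\rangle$.
A lottery is \emph{nested} if its sets form a chain under inclusion.

\begin{example}
Consider the undirected path $u_1u_2u_3$ with both probabilities $1/2$.
The ends are strict substitutes for $o=(0,1,0)$ and strict complements for $o=(0,-1,0)$.
So on two disjoint paths, $\sigma$ can be neither submodular nor supermodular.
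Choosing $\{u_1\}$ or $\{u_3\}$ by a fair coin gives the vector $(5/8,1/2,5/8)$.
The nested lottery that chooses $V$, $\{u_1,u_3\}$, $\emptyset$ with probabilities $1/8$, $1/2$, $3/8$ gives the same vector.
We will show that such a replacement always exists on a stratified network.
\end{example}

\noindent\textbf{Hardness on General Networks:}
We first show that asymmetric cycles make the problem hard.
The reduction uses a feedback loop of the kind that breaks the Kozma--Nitzan inequality on directed graphs (cf.~\cite{kozma}).

\begin{theorem}\label{thm:hard}
There is a constant $c>0$ such that, on directed networks with opinions in $\{-1,1\}$, it is NP-hard to distinguish $\OPT=0$ from $\OPT\ge cn$.
\end{theorem}
\begin{proof}
Let $\mathrm{is}(H)$ denote the independence number.
For some $c_0>0$, given a cubic graph $H$ on $\nu$ vertices and an integer $1\le\tau\le\nu$, it is NP-hard to distinguish $\mathrm{is}(H)\le\tau$ from $\mathrm{is}(H)\ge\tau+c_0\nu$~\cite{chlebik}.

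We first allow integer opinions.
Create a hub of opinion $-\tau$.
For each vertex $i$, create a user $s_i$ of opinion $1$ with an edge of probability $1$ to the hub.
For each edge $ij$, create users $x,x'$ of opinion $4$ and a user $z$ of opinion $-12$.
Add $x\to z$ and $x'\to z$ with probability $1/2$, and add $s_i\to x$, $s_j\to x'$, $z\to x$, $z\to x'$ with probability $1$.

Call $x$ \emph{forced} if $x$ or $s_i$ is a seed, and likewise for $x'$.
If $z$ is a seed, the triple contributes $-4$.
Otherwise, it contributes $0$ when neither of $x,x'$ is forced, $4+\frac12(4-12)=0$ when one is, and $8-\frac34\cdot12=-1$ when both are.

Let $I=\{i:s_i\in S\}$, and let $e(I)$ count the edges of $H$ inside $I$.
If $I=\emptyset$, then $\sigma(S)\le0$.
Otherwise $\sigma(S)\le|I|-e(I)-\tau$, with equality when there are no other seeds.
Deleting an endpoint of each edge inside $I$ shows that $\max_I(|I|-e(I))=\mathrm{is}(H)$.
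Hence $\OPT=\max\{0,\mathrm{is}(H)-\tau\}$.

Finally, replace each user of opinion $\pm r$ by $r$ users of opinion $\pm1$ on a cycle of edges of probability $1$.
This preserves $\OPT$ and gives $n\le32\nu$.
\end{proof}

\section{Our Algorithm}
\label{sec:alg}

From now on, $G$ is stratified.
In \cref{subsec:compare}, we use RR sets to prove that nested lotteries minimize spillover.
In \cref{subsec:ie}, we estimate the least influence compatible with given targets.
In \cref{subsec:select}, we optimize over the targets.

\subsection{Comparison of Seeding Strategies}
\label{subsec:compare}

Let $A_U$ be the set of users reached from $U$.
Let $R_Y$ be the set of users that reach $Y$, so that $R_u$ is the RR set of $u$.
A superscript $X$, as in $A_U^X$, means that all edges touching $X$ are deleted first.
We write $U+b$ for $U\cup\{b\}$ and $\E[Z;D]$ for $\E[Z\,\ind_D]$.
Monotonicity of set functions is meant in the weak sense.
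We repeatedly use the following property.
\begin{itemize}[leftmargin=2em]
\item[(M)] The event $\{A_U=A\}$ depends only on the edges touching $A$.
If it occurs and $A\cap Y=\emptyset$, then $R_Y=R_Y^A$, which depends only on the other edges.
The same holds with the roles of $A_U$ and $R_Y$ exchanged.
\end{itemize}
In the next four lemmas, we assume that $w(e)<1$ for all $e$.

\begin{lemma}[\cite{bhk}]\label{lm:bhk}
In any network, let $Y\subseteq Y'$ be disjoint from $U$.
Let $(A,R)$ have the law of $(A_U,R_Y)$ given $U\not\leadsto Y$, and define $(A',R')$ likewise for $Y'$.
They can be coupled so that $A\supseteq A'$ and $R\subseteq R'$.
\end{lemma}
\begin{proof}
Consider the Markov chain that sets $R\gets R_Y^A$ and then $A\gets A_U^R$, each time with fresh live edges.
By (M), the law of $(A,R)$ is stationary.
From every state, the chain moves to $(U,Y)$ with positive probability, so it converges to this law.
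Run the chains for $Y$ and $Y'$ from $(U,Y)$ and $(U,Y')$ with the same live edges.
Each update preserves both inclusions.
\end{proof}

For a function $F$ on the subsets of $V\setminus U$, define the vector
\[
[F]_U(u)=\E[F(R_u);\,R_u\cap U=\emptyset].
\]
Let $\cC_U$ be the set of all $[F]_U$ with $F$ nonnegative and increasing.
As a linear image of a polyhedral cone, $\cC_U$ is a closed convex cone.
Its members are nonnegative and vanish on $U$.
The cone $\cC=\cC_\emptyset$ contains $\one$ and, by taking $F(R)=\ind[R\cap S\neq\emptyset]$, every $a(S)$.
Thus $\cP\subseteq\cC$.

Fix $U$, a user $b\notin U$, and an increasing function $F$.
Put $D=\{U\not\leadsto b\}$, $\gamma=\E[F(R_b)\mid D]$, and
\begin{align*}
h(u)&=\Pr[b\in R_u,\ R_u\cap U=\emptyset],\\
f(u)&=\E[F(R_u)-\gamma;\ b\in R_u,\ R_u\cap U=\emptyset].
\end{align*}
Then $h=a(U+b)-a(U)$, $h(b)=\Pr[D]>0$, and
\begin{equation}\label{eq:split}
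[F]_U=\gamma h+[F]_{U+b}+f .
\end{equation}
We now express $h$ and $f$ through RR sets that avoid $b$.
Let $\pi(Y)>0$ be the probability that no edge from $b$ into $Y$ is live.
It is decreasing in $Y$, and $\pi(\emptyset)=1$.

\begin{lemma}\label{lm:marginal}
The vector $h$ agrees outside $b$ with a member of $\cC_{U+b}$.
\end{lemma}
\begin{proof}
Let $u\ne b$, and condition on $R_u^{\{b\}}=R$, where $R\cap U=\emptyset$.
With probability $\pi(R)$, no edge from $b$ into $R$ is live, and then $R_u=R$.
Otherwise $R_u=R\cup R_b$.
A live path can enter $R$ only from $b$, so $U$ reaches $b$ if and only if $b\in A_U^R$.
This event depends only on edges not touching $R$.
Therefore $h(u)=[F']_{U+b}(u)$ for
\[
F'(R)=\Big(\frac1{\pi(R)}-1\Big)\Pr[b\notin A_U^R].
\]
Both factors are nonnegative and increasing in $R$.
\end{proof}

\begin{lemma}\label{lm:acyclic}
If the strongly connected component of $b$ is $\{b\}$, then $f\in\cC_{U+b}$.
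\end{lemma}
\begin{proof}
Let $L$ be the set of users other than $b$ that can be reached from $b$ in $G$.
No edge leaves $L$.
Split the edges into three independent families: those inside $L$, those from $b$ to $L$, and the rest.
The last family forms a network $G^\circ$, whose RR sets we denote by $R^\circ$.
For $Y\subseteq(L+b)\setminus U$, let
\begin{align*}
q(Y)&=\Pr[R^\circ_Y\cap U=\emptyset],\\
m(Y)&=\E[F(R^\circ_Y)\mid R^\circ_Y\cap U=\emptyset].
\end{align*}
Since $R^\circ_b=R_b$, we have $m(\{b\})=\gamma$.
For $Y\subseteq L\setminus U$, put
\[
\psi(Y)=\Big(\frac1{\pi(Y)}-1\Big)\cdot\frac{q(Y+b)}{q(Y)}\cdot\big(m(Y+b)-\gamma\big).
\]
The middle factor equals $\Pr[b\notin A_U\mid U\not\leadsto Y]$ in $G^\circ$.
By \cref{lm:bhk} applied to $G^\circ$, this factor and $m$ are increasing.
So all three factors are nonnegative and increasing.
We claim that $f=[F']_{U+b}$ for $F'(R)=\psi(R\cap L)$.

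Suppose that $u\notin L$.
Then $R_u\cap L=\emptyset$ and $\psi(\emptyset)=0$.
Also $f(u)=0$, by the definition of $\gamma$ if $u=b$ and because $b\notin R_u$ otherwise.

Suppose that $u\in L$, and condition on the edges inside $L$.
They determine $Y=R_u\cap L$.
If $Y$ meets $U$, both sides contribute zero, so assume it does not.
Then $R_u=R^\circ_Y$ if no edge from $b$ into $Y$ is live, and $R_u=R^\circ_{Y+b}$ otherwise.
The conditional contributions to $f(u)$ and to $[F']_{U+b}(u)$ are thus
\[
(1-\pi(Y))\,q(Y+b)\,(m(Y+b)-\gamma)
\]
and $\pi(Y)q(Y)\psi(Y)$, respectively.
They are equal.
\end{proof}

\begin{lemma}\label{lm:undirected}
If the strongly connected component $B$ of $b$ is undirected and has no outgoing edge, then $f\in\cC_{U+b}$.
\end{lemma}
\begin{proof}
We follow~\cite{blanc,gouere} after averaging out the edges outside $B$.
Let $K=R_b\cap B$ be the live component of $b$ in $B$.
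We have $b\in R_u$ if and only if $u\in K$, and then $R_u=R_b$.
So $f=f_F$, where
\[
f_F(u)=\E[F(R_b)-\gamma;\ u\in K,\ D].
\]
Let $R^\circ$ now denote RR sets after deleting the edges inside $B$.
Define
\begin{align*}
\bar F(X)&=\E[F(R^\circ_X)\mid R^\circ_X\cap U=\emptyset] && (b\in X\subseteq B\setminus U),\\
g(A)&=\E[\bar F(K^A)] && (U\subseteq A,\ b\notin A),\\
(TF)(R)&=\E[g(A_U^R)] && (b\in R\subseteq V\setminus U).
\end{align*}
By \cref{lm:bhk}, $\bar F$ is increasing.
Hence $g$ is decreasing and $TF$ is increasing.
Under the law conditioned on $D$, we have $\E[F(R_b)\mid K]=\bar F(K)$ and, by (M),
\[
\E[\bar F(K)\mid A_U]=g(A_U),\quad \E[g(A_U)\mid R_b]=(TF)(R_b).
\]
In particular, $TF$ has the same conditional mean $\gamma$.
Let $Z=\bar F(K)-g(A_U)$ on $D$ and $Z=0$ elsewhere.
Then $\E[Z\mid A_U]=0$ and
\begin{equation}\label{eq:step}
f_F(u)=\E[Z;\,u\in K]+f_{TF}(u).
\end{equation}

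On $D$, the event $\{u\notin A_U\}$ is the disjoint union of $\{u\in K\}$ and $\{R_u\cap(U+b)=\emptyset\}$.
Since $\E[Z;u\notin A_U]=0$,
\[
\E[Z;\,u\in K]=\E[-Z;\,R_u\cap(U+b)=\emptyset].
\]
If $R_u=R$ avoids $U+b$, then $A_U=A_U^R$ and $K=K^R$.
So the right side is $[\Psi]_{U+b}(u)$, where
\begin{align*}
\Psi(R)&=\E\big[g(A_U^R)-\bar F(K^R);\ b\notin A_U^R\big]\\
&=\E\big[\bar F(K^{A_U^R})-\bar F(K^R);\ b\notin A_U^R\big].
\end{align*}
The second line uses one sample of live edges throughout.
It is valid because $\{A_U^R=A\}$ is independent of $K^A$.

Fix this sample.
If $b\notin A_U^R$, then $K^R$ avoids $A_U^R$, so $K^R\subseteq K^{A_U^R}$ and the integrand is nonnegative.
As $R$ grows, $A_U^R$ and $K^R$ shrink and $K^{A_U^R}$ grows, so the integrand increases.
Thus $\Psi$ is nonnegative and increasing, and \eqref{eq:step} gives $f_F-f_{TF}\in\cC_{U+b}$.

Iterating, $f_F-f_{T^jF}\in\cC_{U+b}$ for all $j$.
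With probability $\lambda=\prod_e(1-w(e))>0$, no edge is live and $K^A=\{b\}$ for every $A$.
So $T$ multiplies $\max F-\min F$ by at most $1-\lambda$.
Hence $T^jF\to\gamma$ and $f_{T^jF}\to0$.
The lemma follows because $\cC_{U+b}$ is closed.
\end{proof}

The next theorem says that a strategy that matches a nested lottery on the lottery's own seeds activates everyone else at least as often.

\begin{theorem}\label{thm:compare}
Let $y$ be the activation vector of a nested lottery whose largest set is $W$.
If $z\in\cC$ and $z_v\ge y_v$ for all $v\in W$, then $z\ge y$.
\end{theorem}
\begin{proof}
First assume that all $w(e)<1$.
Order $W$ as $v_1,\dots,v_r$ so that each set of the lottery is a prefix $U_j=\{v_1,\dots,v_j\}$.
Let $t_j$ be the probability that $v_j$ is a seed, and let $h_j=a(U_j)-a(U_{j-1})$.
Then $y=\sum_jt_jh_j$.
We show by induction that
\[
z^j=z-\textstyle\sum_{i\le j}t_ih_i
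\]
agrees outside $U_j$ with a member of $\cC_{U_j}$.
This holds for $j=0$.

Let $U=U_{j-1}$ and $b=v_j$, and suppose that $z^{j-1}=[F]_U$ outside $U$.
By \eqref{eq:split}, outside $U$ we have
\begin{equation}\label{eq:induct}
z^j=(\gamma-t_j)h_j+[F]_{U+b}+f .
\end{equation}
The last two terms lie in $\cC_{U+b}$ by \cref{lm:acyclic,lm:undirected}, so they vanish at $b$.
Since $h_i(b)=0$ for $i>j$, we also have $z^j_b=z_b-y_b\ge0$.
Hence $\gamma\ge t_j$.
Now \eqref{eq:induct} and \cref{lm:marginal} complete the induction.
For $j=r$, we obtain $z-y\ge0$ outside $W$.

For general $w$, write $z=[F]_\emptyset$ and keep $F$ and the lottery fixed.
Both $z$ and $y$ are continuous in $w$.
Fix $\eta>0$.
For all sufficiently close probabilities below $1$, the vector $z+\eta\one$ dominates $y$ on $W$, and hence everywhere.
Let the probabilities tend to $w$, and then let $\eta\to0$.
\end{proof}

\subsection{Estimating the Unavoidable Influence}
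\label{subsec:ie}

For a vector of targets $x\in\mathbb R^V$, define the \emph{unavoidable influence} $\Pi(x)$ by
\begin{equation}\label{eq:pi}
\Pi_u(x)=\inf\{z_u:\ z\in\cC,\ z\ge x\}.
\end{equation}
Clearly $\Pi$ is monotone and $\Pi(x)\ge x$, with equality for $x\in\cC$.
Each $\Pi_u$ is convex because $\cC$ is convex.
Since $\one\in\cC$, we have $\Pi(x+\eta\one)\le\Pi(x)+\eta\one$ for $\eta\ge0$, and therefore
\begin{equation}\label{eq:lip}
\|\Pi(x)-\Pi(x')\|_\infty\le\|x-x'\|_\infty .
\end{equation}

The infimum in \eqref{eq:pi} is taken separately for each user, over functions with exponentially many values.
Nevertheless, \cref{alg:lazy} nearly attains all these infima with one lottery.
It runs $N$ cascades and aims to activate each user $v$ in $Nx_v$ of them.
It seeds $v$ only when waiting one more round could make this impossible.

\begin{algorithm}[tb]
\footnotesize
\caption{\textsc{LazySeed}$(x,N)$}
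\label{alg:lazy}
\begin{algorithmic}[1]
\REQUIRE Targets $x\in\mathbb R^V$ with $x\le\one$, number of rounds $N$
\ENSURE Sets $S_1\subseteq\dots\subseteq S_N$ and an estimate $\hat y$ of $\Pi(x)$
\STATE $S_0\gets\emptyset$, and $c_v\gets0$ for all $v\in V$
\FOR{$i=1$ to $N$}
\STATE $S_i\gets S_{i-1}\cup\{v: Nx_v-c_v>N-i\}$
\STATE Run a fresh cascade from $S_i$, and add $1$ to $c_v$ for each active $v$
\ENDFOR
\STATE \textbf{return} $S_1,\dots,S_N$ and $\hat y=c/N$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:lazy}
In \cref{alg:lazy}, let $y=\frac1N\sum_ia(S_i)$ and $\eta=\|\hat y-y\|_\infty+1/N$.
Then
\[
\|y-\Pi(x)\|_\infty\le\eta,\qquad \|\hat y-\Pi(x)\|_\infty\le2\eta,
\]
and $\E[\eta^2]^{1/2}\le2\sqrt{n/N}$.
\end{lemma}
\begin{proof}
Call $Nx_v-c_v$ the deficit of $v$.
It is at most $N$ initially.
It is at most $N-i$ after round $i$, because a user with a larger deficit before that round is a seed in it.
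Thus $\hat y\ge x$.
If $v$ first becomes a seed in round $i$, its deficit exceeds $N-i$ at that time and then drops by exactly $N-i+1$.
Thus $\hat y_v<x_v+1/N$ for $v\in S_N$.

The first fact gives $y+\eta\one\ge x$.
As $y+\eta\one\in\cC$, we get $\Pi(x)\le y+\eta\one$.
The second gives $y_v\le x_v+\eta$ on $S_N$.
So if $z\in\cC$ and $z\ge x$, then $z+\eta\one$ dominates $y$ on $S_N$, and everywhere by \cref{thm:compare}.
Hence $y\le\Pi(x)+\eta\one$.
This proves both displayed bounds.

Finally, $c_v-\sum_ia_v(S_i)$ is a sum of $N$ martingale differences, each of variance at most $1/4$.
Summing over $v$ gives $\E\|\hat y-y\|_\infty^2\le n/(4N)$, which implies the last claim.
\end{proof}

\begin{theorem}\label{thm:polytope}
We have $\cP=\cC\cap[0,1]^V$, and every point of $\cP$ is the activation vector of a nested lottery.
For $x\le\one$, the vector $\Pi(x)$ is the least point of $\cP$ that dominates $x$.
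\end{theorem}
\begin{proof}
The vectors of nested lotteries form a finite union of polytopes, which is closed.
Letting $N\to\infty$ in \cref{lm:lazy} shows that $\Pi(x)$ is such a vector for every $x\le\one$.
It is least by \eqref{eq:pi}, since $\cP\subseteq\cC\cap[0,1]^V$.
Conversely, each $z\in\cC\cap[0,1]^V$ equals $\Pi(z)$ and so comes from a nested lottery.
\end{proof}

\subsection{Seed Selection}
\label{subsec:select}

Let $\phi:\mathbb R^V\to\mathbb R$ be concave and computable in polynomial time, with $|\phi(x)-\phi(x')|\le\|x-x'\|_1$.
OIM is the case $\phi(x)=\langle o,x\rangle$.
We charge a target vector for the spillover it forces:
\begin{equation}\label{eq:Phi}
\Phi(x)=\phi(x)-\sum_{u\in V}\big(\Pi_u(x)-x_u\big).
\end{equation}
Let $\hat\Phi(x)$ be the estimate obtained by replacing $\Pi(x)$ with the output $\hat y$ of a fresh call to \textsc{LazySeed}$(x,N)$.
\cref{alg:main} maximizes $\Phi$ by two standard tools, projected gradient ascent~\cite{zinkevich} and random smoothing~\cite{flaxman}.
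There, $\xi^{v,s}$ is the vector $\xi$ with coordinate $v$ set to $s$.

\begin{algorithm}[tb]
\footnotesize
\caption{\textsc{ConcaveOIM}}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A cascade sampler for $G$, objective $\phi$, error $\varepsilon\in(0,1]$
\ENSURE A nested lottery
\STATE $\mu\gets\varepsilon/(24n)$, $M\gets\lceil(16n^2/\varepsilon)^2\rceil$, $N\gets\lceil(768n^{3.5}/\varepsilon^2)^2\rceil$
\STATE $\alpha\gets1/(4n\sqrt M)$, $x^1\gets0$
\FOR{$r=1$ to $M$}
\STATE Draw $\xi$ uniformly from $[0,1]^V$
\STATE $\hat g^r_v\gets\big(\hat\Phi(x^r-\mu\xi^{v,0})-\hat\Phi(x^r-\mu\xi^{v,1})\big)/\mu$ for each $v\in V$
\STATE $x^{r+1}\gets$ the projection of $x^r+\alpha\hat g^r$ onto $[0,1]^V$
\ENDFOR
\STATE $\bar x\gets\frac1M\sum_{r=1}^Mx^r$
\STATE \textbf{return} the uniform lottery on $S_1,\dots,S_N$ from \textsc{LazySeed}$(\bar x,N)$
\end{algorithmic}
\end{algorithm}

\smallskip\noindent\textbf{Theoretical Analysis:}
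We first check that $\Phi$ is an exact concave formulation of the problem.

\begin{lemma}\label{lm:concave}
The function $\Phi$ is concave and $3n$-Lipschitz for $\|\cdot\|_\infty$.
It equals $\phi$ on $\cP$, and $\phi(\Pi(x))\ge\Phi(x)$ for all $x$.
\end{lemma}
\begin{proof}
Concavity follows from the convexity of each $\Pi_u$.
Each of $\phi(x)$, $\sum_u\Pi_u(x)$ and $\sum_ux_u$ is $n$-Lipschitz, using \eqref{eq:lip}.
The sum in \eqref{eq:Phi} equals $\|\Pi(x)-x\|_1$.
It vanishes on $\cP$ and is at least $\phi(x)-\phi(\Pi(x))$.
\end{proof}

\begin{theorem}\label{thm:main}
On any stratified network, \cref{alg:main} samples $O(n^{12}/\varepsilon^6)$ cascades and returns a nested lottery whose activation vector $y$ satisfies
\[
\E[\phi(y)]\ge\max_{x\in\cP}\phi(x)-\varepsilon .
\]
In particular, for any opinions $o\in[-1,1]^V$, a seed set $S$ with $\sigma(S)\ge\OPT-\varepsilon$ can be found with probability at least $1-\delta$ in time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$.
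\end{theorem}
\begin{proof}
Let $x^*$ maximize $\phi$ on $\cP$, and let $\Phi_\mu(x)=\E_\xi[\Phi(x-\mu\xi)]$.
By \cref{lm:concave}, $\Phi_\mu$ is concave and within $3n\mu$ of $\Phi$.
Integrating over $\xi_v$ shows that it is continuously differentiable, with
\[
\partial_v\Phi_\mu(x)=\mu^{-1}\,\E_\xi\big[\Phi(x-\mu\xi^{v,0})-\Phi(x-\mu\xi^{v,1})\big].
\]
Define $g^r$ like $\hat g^r$, with $\Phi$ in place of $\hat\Phi$.
Then $\E[g^r\mid x^r]=\nabla\Phi_\mu(x^r)$ and $|g^r_v|\le3n$.
All queried points are at most $\one$, so \cref{lm:lazy} gives
\[
\E[(\hat g^r_v-g^r_v)^2]^{1/2}\le\beta:=\frac{8n^{3/2}}{\mu\sqrt N}\le\frac{\varepsilon}{4n}.
\]
In particular, $\E\|\hat g^r\|_2^2\le16n^3$.

Projection does not increase the distance to $x^*$, so
\[
2\alpha\langle\hat g^r,x^*-x^r\rangle\le\|x^r-x^*\|_2^2-\|x^{r+1}-x^*\|_2^2+\alpha^2\|\hat g^r\|_2^2 .
\]
Summing over $r$ and using $\|x^1-x^*\|_2^2\le n$ gives
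\[
\frac1M\sum_r\E\langle\hat g^r,x^*-x^r\rangle\le\frac n{2\alpha M}+8\alpha n^3=\frac{4n^2}{\sqrt M}.
\]
Replacing $\hat g^r$ by $g^r$ changes the left side by at most $n\beta$.
By concavity,
\[
\E[\Phi_\mu(\bar x)]\ge\Phi_\mu(x^*)-4n^2/\sqrt M-n\beta .
\]
Since $\Phi(x^*)=\phi(x^*)$ and $6n\mu=\varepsilon/4$, it follows that
\begin{equation}\label{eq:value}
\E[\Phi(\bar x)]\ge\phi(x^*)-3\varepsilon/4 .
\end{equation}
By \cref{lm:lazy,lm:concave}, $\E[\phi(y)]\ge\E[\Phi(\bar x)]-2n^{3/2}/\sqrt N$, and the last term is at most $\varepsilon/4$.
The number of cascades is $(2nM+1)N$.

For OIM, run the algorithm with error $\varepsilon/4$ and draw $S$ from the lottery.
The gap $\OPT-\sigma(S)$ is nonnegative and has mean at most $\varepsilon/4$.
So it is at most $\varepsilon/2$ with probability at least $1/2$.
Repeat $O(\log(2/\delta))$ times, estimate each candidate within $\varepsilon/4$ by sampling, and return the best.
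\end{proof}

Each cascade takes $O(n+|E|)$ time.
For the customary additive error $\varepsilon n$, the number of cascades is $O(n^6/\varepsilon^6)$.
The algorithm never reads the edges or their probabilities, and only observes which users become active.
We have not optimized the exponents, and we report no experiments.

\section{Applications}
\label{sec:app}

\noindent\textbf{Seed Budgets:}
On an undirected network, let $\kappa$ be the expected number of live components that contain a positive user.
The next result compares $k$ seeds with the unbudgeted optimum, which is at least the budgeted one.
It solves the budgeted problem to additive error $\varepsilon n+\varepsilon$ whenever $k\ge\kappa/\varepsilon$.

\begin{corollary}\label{cor:budget}
On an undirected network, for every $k\ge1$, a set $S'$ with $|S'|\le k$ and
\[
\sigma(S')\ge\OPT-\frac{\kappa}{k}\,|V^+|-\varepsilon
\]
can be found with probability at least $1-\delta$ in time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$.
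\end{corollary}
\begin{proof}
In the last line of \cref{alg:main}, replace $\bar x$ by the vector $x'$ that equals $\bar x$ on $V^+$ and $0$ elsewhere.
Users with target $0$ are never seeded.
We have $\Pi(x')\ge\bar x$ on $V^+$ and $\Pi(x')\le\Pi(\bar x)$ everywhere, so $\langle o,\Pi(x')\rangle\ge\Phi(\bar x)$.
By \eqref{eq:value} and the rest of the proof of \cref{thm:main}, we can therefore find $S\subseteq V^+$ with $\sigma(S)\ge\OPT-\varepsilon/2$.

If $|S|\le k$, return $S$.
Otherwise, use farthest-first traversal~\cite{gonzalez}.
For $j=1,\dots,k$, choose a new user $v_j\in S$ with the largest estimated probability of not being reached from $v_1,\dots,v_{j-1}$.
Make all estimates accurate to $\eta=\varepsilon/(4n)$.
Let $S'=\{v_1,\dots,v_k\}$ and $\rho=\max_{v\in S}(1-a_v(S'))$.

Each $v_j$ is missed by its predecessors with probability at least $\rho-2\eta$.
The sum of these probabilities is the expected number of live components meeting $S'$, which is at most $\kappa$.
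Hence $\rho\le\kappa/k+2\eta$.
Apply \cref{thm:compare} to the lottery that always chooses $S$ and to $z=a(S')+\rho\one$.
It gives $a(S)-\rho\one\le a(S')\le a(S)$, so $\sigma(S')\ge\sigma(S)-\rho|V^+|$.
\end{proof}

\noindent\textbf{Uncertain Opinions:}
Opinions are predicted from ratings in~\cite{wang}, so they may be known only up to a set $\mathcal O\subseteq[-1,1]^V$ of candidates.
For an explicitly listed $\mathcal O$, the function $\phi(x)=\min_{o\in\mathcal O}\langle o,x\rangle$ satisfies the assumptions of \cref{thm:main}.
We thus obtain a lottery whose worst-case expected total opinion is within $\varepsilon$ of the best possible.

\smallskip\noindent\textbf{Comparing Items:}
If every user likes one item at least as much as another, it never needs a smaller audience.

\begin{corollary}\label{cor:nested}
On a stratified network, unbudgeted OIM has a largest optimal seed set $S^*(o)$.
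If $o\le o'$, then $S^*(o)\subseteq S^*(o')$.
\end{corollary}
\begin{proof}
Let $X$ be optimal for $o$, and let $S$ be arbitrary.
The vector $a(X)+a(S)-a(X\cup S)$ equals $[F]_\emptyset$, where $F(R)$ indicates that $R$ meets both $X$ and $S$.
By \cref{thm:polytope}, it lies in $\cP$, so its value is at most $\OPT=\sigma(X)$.
Therefore
\[
\langle o,\,a(X\cup S)-a(S)\rangle\ge0 .
\]
Taking $S$ optimal shows that optimal sets are closed under union.
Since $a(X\cup S)\ge a(S)$, the inequality also holds with $o'$ in place of $o$.
Taking $X=S^*(o)$ and $S=S^*(o')$ shows that $X\cup S$ is optimal for $o'$, so $X\subseteq S$.
\end{proof}

In particular, as the penalty on negative users varies, a single chain of at most $n+1$ seed sets contains an optimum for every value of the penalty.

\section{Conclusion}
\label{sec:conclusion}

In this paper, we separated the difficulty caused by negative opinions from that caused by a seed budget.
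On undirected and acyclic networks, nested lotteries achieve every activation vector, and unbudgeted OIM is a concave program that can be solved from sampled cascades.
With asymmetric cycles, it is inapproximable.
We leave open the intermediate case in which all cycles are undirected but an undirected component may have outgoing edges, where our proof of \cref{lm:undirected} does not apply.
It would also be valuable to find a combinatorial algorithm fast enough for large networks.

\end{document}
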